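\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\wo}{W_{\mathrm{out}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Shallow recurrent samplers realize bounded deep scores\\ of any fixed depth at polynomial cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural sampling theories represent a probability distribution by the stationary activity of a noisy recurrent circuit. The drift of a \emph{reservoir-sampler network} (RSN) has one hidden layer, and existing theory fits this drift to the score of the target. It has been unclear whether such a circuit can efficiently represent distributions whose scores need more layers. We prove that it can. For every fixed depth, a score network with bounded Lipschitz units can be converted into an RSN with polynomially many neurons, polynomially bounded weights and no auxiliary latent dimensions. The score of the RSN's \emph{stationary distribution} is as accurate as the deep network, up to an additive $\eps$. This holds for all targets whose score is a bounded Lipschitz perturbation of the Gaussian score, including bounded data smoothed by unit Gaussian noise. The same weights serve for posteriors when a bounded Lipschitz log-likelihood gradient is added as input. If the deep score is uniformly accurate, the RSN also tracks Langevin dynamics from warm starts, and under a Poincar\'e inequality it converges close to the target in total variation. The construction uses divergence-free currents to evaluate the missing layers. For an explicit density on $\R^m$ it needs polynomially many neurons, whereas fitting the drift to the score needs more than $2^{m/4}$, whatever the weights.
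\end{abstract}

\section{Introduction}

According to the sampling hypothesis, the variability of neural activity is how the brain represents uncertainty \citep{hoyer,berkes}. Circuit models of this idea are usually stochastic differential equations (SDEs) whose stationary law is the distribution of interest \citep{hennequin,echeveste}. The distributions relevant to perception are high-dimensional and far from Gaussian. In machine learning their scores, the gradients of their log densities, are modeled by deep networks \citep{song}.

Chen, Jiang, Rao and Shea-Brown \citep{chen} asked which recurrent circuits can sample from such distributions. They introduced the reservoir-sampler network, a firing-rate circuit whose $m$ outputs obey a closed SDE with a one-hidden-layer drift. Under an orthogonality assumption they reduced sampling to fitting that drift to the score, and then applied universal approximation. This gives no bound on the number of neurons, and they identify the single hidden layer as a limitation of their approach. Depth separation theorems \citep{eldan,daniely} suggest that the limitation is severe, since simple deep functions can require exponentially many units in one layer.

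However, a sampler is judged by its stationary distribution. Without detailed balance, the score of that distribution is determined from the drift by a partial differential equation, and it need not be shallow. In this paper we ask how deep it can be. Our contributions are the following.

\begin{enumerate}
\item We prove that, for each fixed depth, an RSN of polynomial size attains the score error of any deep network with bounded Lipschitz units, up to $\eps$. The target's score must differ from the Gaussian score by a bounded Lipschitz field. No mixing assumption is needed (Section~\ref{sec:main}, Theorem~\ref{thm:main}a).
\item We show that the guarantee persists under every bounded Lipschitz input, with the weights unchanged. If the deep score is uniformly accurate, the RSN reproduces the time-dependent law of Langevin dynamics from warm starts. If the Poincar\'e constant is also polynomial, it samples the target in total variation in polynomial time (Theorem~\ref{thm:main}b,c).
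\item We give an explicit target on which score matching is exponentially wasteful. Our RSN has $\operatorname{poly}(m)$ neurons, while an RSN that matches the score with its drift, or obeys detailed balance, needs more than $2^{m/4}$ to reach a small score error (Section~\ref{sec:gap}, Theorem~\ref{thm:gap}).
\end{enumerate}

In biological terms, fast rotational activity of small amplitude can in principle do the work of additional layers. Such activity is known to speed up sampling \citep{hwang,hennequin}. Our results show that it also enlarges the set of distributions that a circuit of a given size can represent. Earlier work and the ideas we borrow are discussed in Appendix~\ref{app:related}.

\section{Background}

\subsection{Reservoir-sampler networks and their stationary currents}

We consider diffusions on $\R^m$ of the form
\begin{equation}\label{eq:sde}
dX_t=F(X_t)\,dt+\sqrt2\,dB_t .
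\end{equation}
A density $\pi$ is stationary when its current $\pi F-\nabla\pi$ is divergence-free. Detailed balance means that the current vanishes, so that $F=\nabla\log\pi$ and \eqref{eq:sde} is Langevin dynamics. If $F(x)+x$ is bounded and Lipschitz, there is a unique stationary density. It is positive and $C^1$, and it attracts every initial law \citep{bkrs}.

An RSN with $n$ neurons has rates $\mathbf r\in\R^n$, outputs $x=\wo\mathbf r\in\R^m$, and recurrent weights $\widetilde W\wo$ of rank at most $m$:
\[
d\mathbf r=\bigl(-\mathbf r+\phi(\widetilde W\wo\mathbf r+I)\bigr)dt+\sqrt2\,\wo^{+}\,dB_t .
\]
Here $\wo$ has full row rank and $\wo^+$ is its pseudoinverse. The outputs solve \eqref{eq:sde} with
\begin{equation}\label{eq:rsn}
F(x)=-x+\wo\,\phi(\widetilde Wx+I).
\end{equation}
This is the model of \citep{chen}, up to the unit of time. An input $\wo^+u$ to the reservoir changes the drift to $F+u$.

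We assume throughout that $\phi$ is Lipschitz, and that some finite sum $H(t)=c+\sum_jc_j\phi(a_jt+b_j)$ is the distribution function of an integrable random variable. For ReLU and softplus one can take $H(t)=\phi(t)-\phi(t-1)$. For $\tanh$ one can take $H=(1+\phi)/2$.

\subsection{Targets and deep score networks}

Let $\gamma$ be the standard Gaussian density and let $N\ge\max(m,2)$. We write $\cP(N)$ for the set of probability densities
\[
p=e^U\gamma,\qquad |\nabla U|\le N,\qquad \operatorname{Lip}(\nabla U)\le N .
\]
Their scores are $-x+\nabla U(x)$. Suppose that $Z$ is any random vector with $|Z|^2\le N$, and let $p$ be the law of $Z$ plus independent standard Gaussian noise. Then $\nabla U$ and $\nabla^2U$ are the conditional mean and covariance of $Z$, so $p\in\cP(N)$. After rescaling, the class therefore contains the targets of denoising score matching \citep{vincent} for all bounded data.

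We write $\cN(D,N)$ for the set of maps $b:\R^m\to\R^m$ computed with $D$ hidden layers,
\begin{equation}\label{eq:deep}
x^{(0)}=x,\qquad x^{(\ell)}_j=\sigma_{\ell j}\bigl((W^{(\ell)}x^{(\ell-1)})_j\bigr)\quad(1\le\ell\le D),\qquad b(x)=W^{(D+1)}x^{(D)},
\end{equation}
where the widths, the absolute values of the weights, $\sup|\sigma_{\ell j}|$ and $\operatorname{Lip}(\sigma_{\ell j})$ are at most $N$. The associated score model is $-x+b(x)$, a bounded correction of the Gaussian score. Each unit may have its own activation, which absorbs its bias. By clipping, a ReLU network of fixed depth and polynomial size and weights agrees with such a map on any ball of polynomial radius.

We say that $p$ has Poincar\'e constant $C_P$ if $\operatorname{Var}_pf\le C_P\E_p|\nabla f|^2$ for all $f$. We put $\|f\|_{H^1(p)}^2=\E_p(f^2+|\nabla f|^2)$.

\section{Methods}

\subsection{What does a sampler have to match?}

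If a circuit must perform \emph{exact} Bayesian inference from additive inputs, it has no choice but to match the score.

\begin{proposition}\label{prop:rigid}
Let $p\in\cP(N)$ and let $F$ be continuous. Suppose that for each $u\in\{0,e_1,\dots,e_m\}$ the density proportional to $p(x)e^{u\cdot x}$ is stationary for the drift $F+u$. Then $F=\nabla\log p$.
\end{proposition}

Indeed, the current at input $u$ is proportional to $e^{u\cdot x}J$, where $J=pF-\nabla p$. If both $J$ and $e^{u\cdot x}J$ are divergence-free, then $u\cdot J=0$.

We will see that this conclusion fails once a small error is allowed. Our starting point is a stability estimate of a known type \citep{bks}, which we prove in Appendix~\ref{app:stab} in the form that we need.

\begin{proposition}\label{prop:stab}
Let $F(x)+x$ be bounded and Lipschitz, and let $\pi$ be the stationary density of \eqref{eq:sde}. Let $\rho$ be a probability density with $\log(\rho/\gamma)$ Lipschitz. If $r$ is a bounded vector field such that $\rho(F-r)-\nabla\rho$ is divergence-free, then
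\[
\|\nabla\log\pi-\nabla\log\rho\|_{L^2(\rho)}\le\|r\|_{L^2(\rho)} .
\]
\end{proposition}

Score matching is the special case $\rho=p$, $r=F-\nabla\log p$. The proposition leaves two further freedoms: $\rho$ may differ slightly from $p$, and the divergence-free current may be very large. A large drift acting on a small density ripple carries a current of order one, and we will arrange for that current to be a deep function of $x$.

\subsection{A shallow drift can have a deep stationary score}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix a depth $D$. There is a constant $C_D$, depending only on $D$ and $\phi$, with the following property. For every $b\in\cN(D,N)$ and $0<\eps\le1$ there is an RSN \eqref{eq:rsn} with $m$ outputs and with $F(x)+x$ bounded, whose number of neurons, weights and biases are at most $(N/\eps)^{C_D}$ in magnitude, and which satisfies (a)--(c) below.

Let $p=e^U\gamma\in\cP(N)$ be any target, and let $u$ be any Lipschitz vector field with $|u|\le N$. Put $q=b+u-\nabla U$. Let $X_t$ be the diffusion with drift $F+u$, and let $\pi$ be its stationary density.
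\begin{enumerate}
\item[(a)] The stationary score satisfies
\[
\|\nabla\log\pi-\nabla\log p\|_{L^2(p)}\le\|q\|_{L^2(p)}+\eps .
\]
\end{enumerate}
Suppose in addition that $\sup|q|\le\eta:=c_0(\eps/N)^8$, where $c_0>0$ is an absolute constant, and that $X_0$ has density $f_0p$.
\begin{enumerate}
\item[(b)] If $Y_t$ is the Langevin diffusion for $p$ with the same initial law, then
\[
\TV(\law X_t,\law Y_t)\le\eps\|f_0\|_{H^1(p)}\qquad(0\le t\le N).
\]
\item[(c)] If $p$ has Poincar\'e constant $C_P\le N$, then $\TV(\pi,p)\le\eps$ and
\[
\TV(\law X_t,p)\le\eps+e^{-t/(2C_P)}\|f_0\|_{L^2(p)}\qquad(t\ge0).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:lemmas} and~\ref{app:main}. For $u=0$, the quantity $\|q\|_{L^2(p)}^2$ is the score-matching loss of the deep network. Part (a) therefore bounds the same stationary score error as the universality theorem of \citep{chen}, with a number of neurons polynomial in the size of the \emph{deep} model. In part (c), the Gaussian start $f_0=e^{-U}$ has $\|f_0\|_{L^2(p)}\le e^{N^2/2}$ by Gaussian concentration. A time of order $C_P(N^2+\log(1/\eps))$ is then enough.

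The network depends only on $b$, $N$ and $\eps$. Suppose that $-x+b$ is the score of a prior and that $u$ is the gradient of a log-likelihood. Then $q=0$ for the posterior $p$. One circuit thus handles every likelihood for which $u$ and $p$ satisfy the stated bounds.

\subsection{From a deep network to recurrent weights}

For a matrix field $A$ we write $(\dv A)_i=\sum_j\partial_jA_{ij}$. The RSN approximates a drift of the form
\begin{equation}\label{eq:ansatz}
-x+\gamma^{-1}\dv\bigl(\gamma\,A(x,x/\delta)\bigr)+G(x,x/\delta),
\end{equation}
where $A$ is skew-symmetric and $\delta$ is inverse-polynomially small. The second term is a fast flow that preserves $\gamma$. At leading order it consists of a sparse periodic array of thin vortex tubes, each assigned to one output coordinate $i$.

The angle around a tube acts as a clock. During the first half of a turn, a sequence of small shears evaluates the deep network one unit at a time, using the fine-scale position in a few coordinates as registers. The net effect is to move the particle along $e_i$, by about $\delta b_i(x)$ if its registers started near zero. The second half of the turn undoes the first, so the orbits are closed and transport nothing by themselves.

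The field $G$ feeds probability into the tube at the start of the turn, where the registers are near zero, and removes it at the midpoint. This excess makes only the outward trip, and so it produces a mean drift $b_i(x)e_i$. Because the tube turns quickly, the excess density is small. Because the tubes are sparse, they barely change the score in mean square.

Each shear depends on only a few linear forms of $x$. Hence \eqref{eq:ansatz} is a sum of polynomially many functions of boundedly many variables, and one hidden layer approximates each of them at polynomial cost. This gives a way to obtain RSN weights: train a deep network by denoising score matching, write down \eqref{eq:ansatz}, and fit its low-dimensional terms separately.

\section{An exponential gap}\label{sec:gap}

We now show that the saving over score matching can be exponential. Let $m=2d$ and write $x=(y,z)\in\R^d\times\R^d$. Let $\beta$ be a smooth function equal to the identity on $[-m,m]$, with $|\beta|\le2m$, $0\le\beta'\le1$ and $|\beta''|=O(1)$. Define
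\begin{equation}\label{eq:hard}
p_*(x)\propto\gamma(x)\exp\Bigl(\cos\sum_{i=1}^d\beta(y_i)\beta(z_i)\Bigr).
\end{equation}
This density is within a factor $e^2$ of a Gaussian.

\begin{theorem}\label{thm:gap}
For all sufficiently large even $m$ the following hold.
\begin{enumerate}
\item[(a)] For each $0<\eps\le1$, some RSN with number of neurons and weights at most $(m/\eps)^{C}$ has $\E_{p_*}|\nabla\log\pi-\nabla\log p_*|^2\le\eps$ and $\TV(\pi,p_*)\le\eps$. Here $C$ depends only on $\phi$.
\item[(b)] Let $f(x)$ be an affine map plus $\sum_{l=1}^na_l\phi_l(\omega_l\cdot x)$, with arbitrary $a_l,\omega_l\in\R^m$ and arbitrary Lipschitz $\phi_l$. If $n\le2^{m/4}$, then
\[
\E_{p_*}|f-\nabla\log p_*|^2\ge m/20 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gap}. With $f=F$, part (b) bounds the score-matching loss of every RSN with at most $2^{m/4}$ neurons. It also applies to $f=\nabla\log\pi$ whenever $F=K\nabla\log\pi$ for a constant invertible matrix $K$. This covers detailed balance with any constant nondegenerate noise, as well as the dynamics with a constant skew part that \citep{chen} propose for acceleration.

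For fixed $\eps$ and large $m$, the networks of part (a) themselves fall under part (b). They are accurate samplers that the score-matching loss rates as poor ones.

\section{Discussion}

For reversible dynamics the drift is the score, so the limits of shallow approximation are also limits on the sampler. Theorems~\ref{thm:main} and~\ref{thm:gap} show that this inference fails for general recurrent dynamics. Discarding the divergence-free current can cost an exponential number of neurons. A learning rule that uses the full capacity of an RSN would therefore have to judge its stationary behavior, and not the distance of its drift from the score.

The results have limitations. The depth is fixed: the exponent $C_D$ is large and grows with $D$, and we do not know whether polynomial depth can be absorbed at polynomial cost. Part (a) of Theorem~\ref{thm:main} controls the score, which does not determine the relative weights of well-separated modes. Our total variation bound for the stationary law needs a Poincar\'e inequality. As in \citep{chen}, the reservoir noise has low rank and is matched to the readout. Finally, the construction uses fast currents and weights tuned to inverse-polynomial precision. We have not simulated it, and we do not claim that plasticity would find it.

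\section{Conclusion}

A recurrent circuit with a one-hidden-layer drift can have, at polynomial cost, the stationary score of a bounded Lipschitz network of any fixed depth. For targets in $\cP(N)$ it also responds to bounded evidence as the deep Langevin sampler would. Breaking detailed balance thus provides expressive power, and the gain can be exponential in the dimension.

\appendix

\section{Proof of Proposition~\ref{prop:stab}}\label{app:stab}

Put $J=\rho(F-r)-\nabla\rho$ and $\ell=\log(\pi/\rho)$. The function $\ell$ is locally Lipschitz, and the hypotheses imply that $|J|/\rho$ is bounded. The current of $\pi$ is
\[
\pi F-\nabla\pi=e^{\ell}\,(J+\rho r-\rho\nabla\ell).
\]
Take compactly supported smooth cutoffs $\zeta\uparrow1$ with $\sup|\nabla\zeta|\to0$. Testing stationarity against $\zeta^2e^{-\ell}$ gives
\[
\int(J+\rho r-\rho\nabla\ell)\cdot(2\zeta\nabla\zeta-\zeta^2\nabla\ell)=0 .
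\]
By Cauchy--Schwarz, $\|\zeta\nabla\ell\|_{L^2(\rho)}$ stays bounded. Hence $\nabla\ell\in L^2(\rho)$, and in the limit
\[
\int|\nabla\ell|^2\rho=\int J\cdot\nabla\ell+\int r\cdot\nabla\ell\,\rho .
\]
Let $\ell_K$ be $\ell$ truncated to $[-K,K]$. Since $J$ is divergence-free, $\int J\cdot\nabla(\zeta\ell_K)=0$. Letting $\zeta\uparrow1$ and then $K\to\infty$ shows that $\int J\cdot\nabla\ell=0$. Cauchy--Schwarz completes the proof. \qed

\section{Two lemmas}\label{app:lemmas}

The first lemma concerns approximation on the whole space. Its sampling argument is due to Barron \citep{barron}.

\begin{lemma}\label{lem:approx}
Let $f\in C^\infty(\R^k)$ be supported in the ball of radius $L\ge2$, with all partial derivatives of order at most $k+2$ bounded by $L$. For $0<\alpha\le1$ there is a one-hidden-layer $\phi$-network within $\alpha$ of $f$ uniformly on $\R^k$. Its size, weights and biases are at most $(L/\alpha)^{C}$, where $C$ depends only on $k$ and $\phi$.
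\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives $f(x)=\int_{S^{k-1}}h_\omega(\omega\cdot x)\,d\omega$, where
\[
h_\omega(t)=(2\pi)^{-k}\operatorname{Re}\int_0^\infty\hat f(\lambda\omega)\lambda^{k-1}e^{i\lambda t}\,d\lambda .
\]
The function $\hat f$ and its first two derivatives are bounded by $L^C(1+|\cdot|)^{-k-2}$. In the integral for $h_\omega'$ the amplitude vanishes at $\lambda=0$, so two integrations by parts give $|h_\omega'(t)|\le L^C/(1+t^2)$. Also $h_\omega(-\infty)=0$. Therefore
\[
f(x)=\iint\mathbf 1\{\omega\cdot x\ge t\}\,h_\omega'(t)\,dt\,d\omega .
\]
Replace the indicator by $H(K(\omega\cdot x-t))$, and discard the range $|t|>K$. Since $H-\mathbf 1_{[0,\infty)}$ is integrable, each change costs at most $L^C/K$, uniformly in $x$.

Split the remaining measure $h_\omega'(t)\,dt\,d\omega$ into its positive and negative parts, each of mass at most $L^C$. By the Vapnik--Chervonenkis inequality \citep{devroye}, every probability measure on $\R^{k+1}$ has an $n$-point empirical measure that agrees with it within $C/\sqrt n$ on all half-spaces. For each $x$, the function $(\omega,t)\mapsto H(K(\omega\cdot x-t))$ is an average of indicators of half-spaces. Replacing each part by its mass times such an empirical measure therefore costs at most $L^C/\sqrt n$. Take $K$ and $n$ to be large powers of $L/\alpha$. Each copy of $H$ uses boundedly many neurons, and a constant is supplied by a neuron with zero input weights.
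\end{proof}

We now fix $b\in\cN(D,N)$, $\eps$ and $\eta=c_0(\eps/N)^8$. The letter $P$ denotes a bound of the form $(N/\eps)^{C}$, where $C$ depends only on $D$ and $\phi$ and may change from line to line. A smooth function is \emph{tame} if it and its partial derivatives of each fixed order are bounded by such a $P$, with an exponent that may depend on the order.

Put $k=\min(m,D+3)$. Given an integer period $\Lambda\le P$, a \emph{cell function} is a tame function of $(x,\theta)\in\R^m\times\R^m$ that depends on $\theta$ only through $\theta_1,\dots,\theta_k$ and is $\Lambda$-periodic in each of them. We write $\avg{\cdot}$ for the average over $\theta$. Fourier series in $k$ variables show that $\Delta_\theta^{-1}$ maps cell functions of mean zero to cell functions of mean zero. For a scalar cell function $Q$, and a vector cell function $Z$ with $\dv_\theta Z=0$, we thus have
\begin{align}
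Q-\avg Q&=\dv_\theta S, & S&=\nabla_\theta\Delta_\theta^{-1}(Q-\avg Q),\label{eq:scalarpot}\\
Z-\avg Z&=\dv_\theta M, & M_{ij}&=\Delta_\theta^{-1}(\partial_{\theta_j}Z_i-\partial_{\theta_i}Z_j).\label{eq:skewpot}
\end{align}
The matrix $M$ is skew and has mean zero.

The next lemma is the core of the construction.

\begin{lemma}\label{lem:cell}
There are a period $\Lambda\le P$ and cell functions $A$ (a skew matrix), $G$ and $\Xi$ (vectors), and $\psi$ (a scalar) with the following properties.
\begin{enumerate}
\item[(i)] Each entry of $A$ and $G$ is a sum of at most $N+1$ cell functions, each depending on $x$ only through $x_1,\dots,x_k$ and one further linear form.
\item[(ii)] For each $j$, the field $A(e_j+\nabla_\theta\Xi_j)$ is divergence-free in $\theta$ and has mean zero.
\item[(iii)] The field $G-A\nabla_\theta\psi$ is divergence-free in $\theta$, and its mean $\tilde b(x)$ satisfies $\sup|\tilde b-b|\le\eta$.
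\item[(iv)] The function $Q=|\nabla_\theta\Xi|^2+|\nabla_\theta\psi|^2$ satisfies $\avg Q\le(\eta/N)^2$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $m<D+3$, take $A$, $\Xi$ and $\psi$ to be zero, and let $G$ be a mollification of the bounded, $P$-Lipschitz map $b$. Assume from now on that $m\ge D+3$.

\medskip\noindent\textbf{Step 1: normalizing the network.}
Mollify the activations so that they are tame and $b$ changes by at most $\eta/2$. The preactivations in layers $2,\dots,D$ are bounded by $N^3$. Rescale the weights and the arguments of the activations so that these preactivations lie in $[-1/4,1/4]$. Then modify the activations of those layers outside $[-1/3,1/3]$ to make them $1$-periodic and still tame. The last two operations do not change the function computed. We keep the notation \eqref{eq:deep} for the new network.

\medskip\noindent\textbf{Step 2: a program of shears.}
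Fix an output index $i$. Choose two indices in $\{1,2,3\}\setminus\{i\}$, and call the corresponding pair of $\theta$-coordinates $y$. Let $z$ denote the other $m-2$ coordinates. Choose $D-1$ indices in $\{4,\dots,D+3\}\setminus\{i\}$, and call the corresponding coordinates the registers $s=(s_2,\dots,s_D)$. Put $s_{D+1}=\theta_i$.

We define programs $\mathrm{Add}(\ell,j)$ for $2\le\ell\le D+1$. The program $\mathrm{Add}(2,j)$ is the single move
\[
s_2\leftarrow s_2+f_{2j}(x),\qquad f_{2j}(x)=\sum_lW^{(2)}_{jl}x^{(1)}_l .
\]
For $\ell>2$, the program $\mathrm{Add}(\ell,j)$ performs the following for each unit $l$ of layer $\ell-1$ in turn:
\[
\mathrm{Add}(\ell-1,l);\qquad s_\ell\leftarrow s_\ell+W^{(\ell)}_{jl}\sigma_{\ell-1,l}(s_{\ell-1});\qquad\mathrm{Add}(\ell-1,l)^{-1}.
\]
The inverse of a program runs its moves in reverse order with opposite signs. By induction, whatever the initial registers, the only net effect of $\mathrm{Add}(\ell,j)$ is to add to $s_\ell$ the quantity
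\[
f_{\ell j}(x,s)=\sum_lW^{(\ell)}_{jl}\,\sigma_{\ell-1,l}\bigl(s_{\ell-1}+f_{\ell-1,l}(x,s)\bigr).
\]
This depends only on $x$ and $s_2,\dots,s_{\ell-1}$. At $s=0$ it is the preactivation of unit $j$ in layer $\ell$.

The program $\mathrm{Add}(D+1,i)$ has at most $(3N)^D$ moves, and $f_{D+1,i}$ is tame. Choose a tame probability density $\mu$ on $(\R/\mathbb Z)^{D-1}$ supported within distance $1/P$ of the origin. For $P$ large enough, the functions
\begin{equation}\label{eq:btilde}
\tilde b_i(x)=\int f_{D+1,i}(x,s)\,\mu(s)\,ds
\end{equation}
satisfy $\sup|\tilde b-b|\le\eta$. (If $D=1$ there are no registers and $\mu=1$.)

\medskip\noindent\textbf{Step 3: a closed loop.}
Assign to the moves of $\mathrm{Add}(D+1,i)$ consecutive disjoint subintervals of $(1/8,3/8)$, each with a tame bump of integral one. For $0\le\tau\le1/2$, let $v(\tau,x,z)$ be the sum of the displacement fields of the moves, each multiplied by its bump at $\tau$. Extend $v$ by $v(1-\tau,\cdot)=-v(\tau,\cdot)$.

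For fixed $x$, let $\Phi_\tau$ be the flow of $v$ on $z$-space, with $\Phi_0$ the identity. Then $\Phi_{1-\tau}=\Phi_\tau$, so $\Phi$ is a smooth loop indexed by $\tau\in\R/\mathbb Z$. Moreover
\begin{equation}\label{eq:idle}
\Phi_\tau z=z\quad(0\le\tau\le\tfrac18),\qquad
\Phi_\tau z=z+f_{D+1,i}(x,s)\,e_i\quad(\tfrac38\le\tau\le\tfrac12).
\end{equation}

The velocity of $s_2$ depends only on $(\tau,x)$. For $\ell>2$, the velocity of $s_\ell$ depends only on $(\tau,s_{\ell-1})$. Thus $v$ is divergence-free in $z$, and $\Phi_\tau$ is triangular and preserves volume on the register torus. Its components are obtained by $D$ successive integrations, and those of its inverse by $D$ successive substitutions. It follows that $\Phi_\tau z-z$ and $\Phi_\tau^{-1}z-z$ are tame functions of $(\tau,x,s)$, and are $1$-periodic in $s$. Only $D$ compositions occur in these formulas, however long the program is.

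\medskip\noindent\textbf{Step 4: the tubes.}
Let $\Lambda\ge20m+10$ be an integer. In the $y$-plane, use polar coordinates about $c=(20i-10,20i-10)$, with radius $\varrho$ and angle $2\pi\tau$. Fix three smooth functions:
\begin{itemize}
\item $\kappa(\varrho)$, supported in $(2,3)$, with $\int_{\R^2}\kappa^2\,dy=1$;
\item $\tilde\kappa(\varrho)$, supported in $(1,4)$ and equal to $1$ on $[2,3]$;
\item $a(\tau)$, supported in $(0,1/2)$ and equal to $1$ on $[1/8,3/8]$.
\end{itemize}
Regard $\mu$ as a function of $z$ through its registers. On the tube $\varrho\le4$, define
\begin{align*}
V&=\Lambda^3\kappa(\varrho)\,\bigl(2\pi(y-c)^\perp,\ v(\tau,x,z)\bigr),\\
\Xi&=\tilde\kappa(\varrho)\,\bigl(c-y,\ \Phi_\tau^{-1}z-z\bigr),\\
\psi&=\Lambda^{-1}\kappa(\varrho)\,a(\tau)\,\mu(\Phi_\tau^{-1}z),
\end{align*}
where $\perp$ denotes counterclockwise rotation by a right angle. Add a \emph{mirror tube} centered at $(20i,20i)$ in the same plane. It carries the translate of $-V$, the translate of $\Xi$, and $\psi=0$.

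Do this for every $i$, extend by zero, and periodize with period $\Lambda$. The $2m$ tubes are disjoint: any two of the $y$-planes share a coordinate, and in that coordinate the centers differ by at least $10$ modulo $\Lambda$.

Both $|\nabla_\theta\Xi|$ and $\Lambda|\nabla_\theta\psi|$ are at most $P$, with $P$ independent of $\Lambda$. The tubes fill a fraction $32\pi m/\Lambda^2$ of the cell. Hence $\avg Q\le P/\Lambda^2$, and we fix a polynomially bounded $\Lambda$ for which (iv) holds.

\medskip\noindent\textbf{Step 5: the identities.}
We have $\dv_\theta V=0$, and the mirror tubes give $\avg V=0$. Let $A$ be the skew potential of $V$ from \eqref{eq:skewpot}. The field $V$ depends on $x$ only through the first-layer activities $x^{(1)}_l$, and it is affine in them. The same is then true of $A$, which proves (i) for $A$.

For a constant vector $g$ and a scalar cell function $f$, skew-symmetry and integration by parts give
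\begin{equation}\label{eq:Aid}
\dv_\theta\bigl(A(g+\nabla_\theta f)\bigr)=-V\cdot(g+\nabla_\theta f),\qquad
\avg{A(g+\nabla_\theta f)}=-\avg{fV}.
\end{equation}
Within a tube, $\varrho$ and $\Phi_\tau^{-1}z$ are constant along the orbits of $V$. On the support of $V$ we have $\theta+\Xi=(c,\Phi_\tau^{-1}z)$, where $c$ is the center of that tube. Thus $V\cdot(e_j+\nabla_\theta\Xi_j)=0$. Each tube cancels against its mirror in $\avg{\Xi_jV}$. By \eqref{eq:Aid}, this proves (ii).

In the original tube for index $i$,
\[
V\cdot\nabla_\theta\psi=\Lambda^2\kappa^2a'(\tau)\,\mu(\Phi_\tau^{-1}z)=\Lambda^2\kappa^2a'(\tau)\,\mu(s).
\]
The second equality holds because, by \eqref{eq:idle}, $\Phi_\tau$ fixes the registers wherever $a'\ne0$. So $V\cdot\nabla_\theta\psi$ \emph{does not depend on $x$}. It has mean zero because $\int a'=0$.

Next we compute the contribution of this tube to $\avg{\psi V}$. The factor $\Lambda^2$ in $\psi V$ cancels the area of the cell in the $y$-plane. Changing variables by the volume-preserving map $\Phi_\tau$, we find that the $z$-components equal
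\[
\int\mu(s)\int_0^1a(\tau)\,v(\tau,x,\Phi_\tau z)\,d\tau\,ds
=\int\mu(s)\,(\Phi_{3/8}z-\Phi_{1/8}z)\,ds=\tilde b_i(x)\,e_i .
\]
The $y$-components equal $2\pi\int\kappa^2a(\tau)(y-c)^\perp dy$, which is constant. Summing over $i$ gives $\avg{\psi V}=\tilde b(x)+b_0$, with $b_0$ a constant vector of norm at most $P$.

Now set
\[
G=-\nabla_\theta\Delta_\theta^{-1}(V\cdot\nabla_\theta\psi)-b_0 .
\]
This field is independent of $x$, which completes (i). By \eqref{eq:Aid}, $G-A\nabla_\theta\psi$ is divergence-free in $\theta$, and its mean is $\avg G+\avg{\psi V}=\tilde b$. This proves (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first build the network, then construct a density $\rho$ that is nearly stationary for it, and finally derive the three conclusions. We use two elementary facts. For a scalar $f$, $\dv(fM)=f\dv M+M\nabla f$. If $M$ is skew and locally Lipschitz, then $\dv M$ is divergence-free.

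There are two more parameters, a radius $R\ge1$ and a scale $\delta\le1/R$. In Steps 2--6 the bounds $P$ do not depend on $R$, $\delta$, $p$ or $u$. We can therefore choose first $R$ and then $1/\delta$, both polynomially bounded, so that each of these finitely many bounds satisfies
\begin{equation}\label{eq:choice}
P/R\le\eta,\qquad\delta RP\le\eta^2/N^5 .
\end{equation}
The letter $C$ and the $O(\cdot)$ notation refer to absolute constants. Cell functions are evaluated at $(x,x/\delta)$, so that $\nabla=\nabla_x+\delta^{-1}\nabla_\theta$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

\medskip\noindent\textbf{Step 1: the network.}
By Lemma~\ref{lem:cell}(i), each term of $A_{ij}(x,x/\delta)$ with $i<j$ is a function of $\Pi x$. Here $\Pi$ is the orthogonal projection onto a subspace of dimension at most $D+6$, which we choose to contain $e_i$ and $e_j$. Multiply that term by $\chi(|\Pi x|/R)$, and let $\hat A$ be the resulting skew matrix. Obtain $\hat G$ from $G$ in the same way.

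On the ball $|x|\le R$ we have $\hat A=A$ and $\hat G=G$. Everywhere, $|\hat A|+|\hat G|\le P$, independently of $R$ and $\delta$. Define
\[
F_0=-x+\dv\hat A-\hat Ax+\hat G .
\]
Each component of $F_0+x$ is a sum of polynomially many functions $f(\Pi x)$. Each $f$ is smooth and compactly supported on the range of $\Pi$, with polynomially bounded support and derivatives.

Apply Lemma~\ref{lem:approx} to each term. We obtain a drift $F$ of the form \eqref{eq:rsn}, with polynomial size and weights, such that $\sup|F-F_0|\le\eta$. In particular $F+x$ is bounded. Appending $m$ pairs of identical neurons with output weights $\pm e_i$ leaves $F$ unchanged and ensures that $\wo$ has full row rank, with $\|\wo^+\|\le1$. None of these choices involves $p$ or $u$.

\medskip\noindent\textbf{Step 2: a corrected density.}
Write $g=\nabla U$ and define
\[
\rho\propto p\,\exp\bigl(\delta(g\cdot\Xi+\psi)\bigr),\qquad w=\nabla\log(\rho/\gamma).
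\]
Since $g$ is bounded and Lipschitz, almost everywhere
\begin{equation}\label{eq:w}
w=\sum_jg_j(e_j+\nabla_\theta\Xi_j)+\nabla_\theta\psi+O(\delta P).
\end{equation}
Consequently
\begin{equation}\label{eq:close}
|\log(\rho/p)|\le\eta/N^5,\qquad|w|\le P,\qquad|w-g|\le2N\sqrt Q+\eta .
\end{equation}

Let $\|\cdot\|$ be the norm of $L^2(\rho)$. Put $\|h\|_1^2=\|h\|^2+\|\nabla h\|^2$ and $\|h\|_2^2=\|h\|_1^2+\|\nabla^2h\|^2$. Compactly supported smooth functions are dense in the corresponding Sobolev spaces, so it suffices to prove the estimates below for them.

The identity $\int\dv(xh^2\rho)=0$, together with $\nabla\rho=(w-x)\rho$, gives
\[
\|xh\|^2\le m\|h\|^2+\|xh\|\,(2\|\nabla h\|+P\|h\|).
\]
Hence
\begin{equation}\label{eq:hardy}
\|xh\|\le P\|h\|_1 .
\end{equation}
By \eqref{eq:scalarpot}, $Q=\avg Q+\delta\dv S-\delta\dv_xS$. Multiply this by $h^2\rho$ and integrate the middle term by parts. Using \eqref{eq:hardy} and Lemma~\ref{lem:cell}(iv), we get
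\begin{equation}\label{eq:avg}
\|\sqrt Q\,h\|^2\le\bigl((\eta/N)^2+\delta P\bigr)\|h\|_1^2\le2(\eta/N)^2\|h\|_1^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: the residual.}
By Lemma~\ref{lem:cell} and \eqref{eq:skewpot}, there are skew cell functions $M_0,\dots,M_m$ with
\[
\dv_\theta M_0=G-A\nabla_\theta\psi-\tilde b,\qquad\dv_\theta M_j=A(e_j+\nabla_\theta\Xi_j)\quad(1\le j\le m).
\]
Put $M=M_0-\sum_jg_jM_j$ and $\chi_R=\chi(|x|/R)$. The product rule and \eqref{eq:w} give
\begin{equation}\label{eq:M}
\delta\rho^{-1}\dv(\rho\chi_RM)=\chi_R\,(G-Aw-\tilde b)+O(\delta RP).
\end{equation}
The definition of $F_0$ gives the exact identity
\[
\rho(F_0+u)-\nabla\rho=\dv(\rho\hat A)+\rho\,(\hat G-\hat Aw+u-w).
\]
Define
\[
r=\hat G-\hat Aw+u-w-\delta\rho^{-1}\dv(\rho\chi_RM)+F-F_0,\qquad\tilde A=\hat A+\delta\chi_RM .
\]
Then
\begin{equation}\label{eq:current}
\rho(F+u-r)-\nabla\rho=\dv(\rho\tilde A),
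\end{equation}
and this field is divergence-free.

By \eqref{eq:M}, $|r|\le P$ everywhere. On the ball $|x|\le R$ the terms $G-Aw$ cancel, leaving
\[
r=\tilde b+u-w+O(\eta)=q+(g-w)+O(\eta).
\]
So on all of $\R^m$ we have $|r-q|\le|w-g|+C\eta+P|x|/R$. Combining this with \eqref{eq:choice} and \eqref{eq:close}--\eqref{eq:avg} yields
\begin{equation}\label{eq:res}
\|(r-q)h\|+\|(w-g)h\|\le C\eta\|h\|_1 .
\end{equation}

\medskip\noindent\textbf{Step 4: proof of (a).}
Apply Proposition~\ref{prop:stab} to the drift $F+u$, using \eqref{eq:current}. Then take $h=1$ in \eqref{eq:res}:
\[
\|\nabla\log(\pi/p)\|\le\|r\|+\|w-g\|\le\|q\|+C\eta .
\]
We have $|q|\le3N^4$ and $|\log(\rho/p)|\le\eta/N^5$. Replacing $L^2(\rho)$ by $L^2(p)$ on both sides therefore adds only $O(\eta)$. This proves (a) when $c_0$ is small.

\medskip\noindent\textbf{Step 5: proof of (c).}
From now on $\sup|q|\le\eta$, so \eqref{eq:res} gives $\|rh\|\le C\eta\|h\|_1$. We may assume that $f_0\in L^2(p)$. Write the density of $X_t$ as $h_t\rho$. By \eqref{eq:current}, the Fokker--Planck equation takes the weak form
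\[
\frac d{dt}\int h_t\varphi\,\rho=-\cE(h_t,\varphi),\qquad
\cE(h,\varphi)=\int(\nabla h+\tilde A\nabla h-hr)\cdot\nabla\varphi\,\rho .
\]
The coefficients are bounded. The standard variational theory of parabolic equations therefore gives a solution in $C_tL^2(\rho)\cap L^2_tH^1(\rho)$ on finite time intervals, and this solution satisfies the energy identity. It is the density of $X_t$, by uniqueness for Lipschitz drifts \citep[Chapter~9]{bkrs}.

Since $\tilde A$ is skew,
\begin{equation}\label{eq:coercive}
\cE(h,h)\ge\|\nabla h\|^2-C\eta\|h\|_1^2 .
\end{equation}
By \eqref{eq:close}, $\rho$ has Poincar\'e constant $(1+C\eta)C_P$. Also $\|h_t\|^2=1+\|h_t-1\|^2$ and $C_P\le N$. For small $c_0$ it follows that
\[
\frac d{dt}\|h_t-1\|^2\le-\frac1{C_P}\|h_t-1\|^2+C\eta .
\]
Hence $\|h_t-1\|\le e^{-t/(2C_P)}\|h_0\|+C\sqrt{\eta N}$. The bound at time $t$ follows from
\[
\TV(\law X_t,p)\le\tfrac12\|h_t-1\|+\eta,\qquad\|h_0\|\le2\|f_0\|_{L^2(p)}.
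\]
Taking $f_0=1$ and letting $t\to\infty$ gives $\TV(\pi,p)\le\eps$.

\medskip\noindent\textbf{Step 6: proof of (b).}
Put $Tf=f+\delta\,\Xi\cdot\nabla f$, so that $\|Tf-f\|\le\eta\|\nabla f\|$. We claim that
\begin{equation}\label{eq:consistent}
\Bigl|\cE(Tf,\varphi)-\int\nabla f\cdot\nabla\varphi\,p\Bigr|\le C\eta\|f\|_2\|\nabla\varphi\| .
\end{equation}
To see this, note first that
\[
\nabla Tf=\sum_j\partial_jf\,(e_j+\nabla_\theta\Xi_j)+O(\delta P)\,(|\nabla f|+|\nabla^2f|).
\]
Applying \eqref{eq:avg} to the functions $\partial_jf$ gives $\|\nabla Tf-\nabla f\|\le C\eta\|f\|_2$. It follows that $\|rTf\|\le C\eta\|Tf\|_1\le C\eta\|f\|_2$.

It remains to treat the skew term. We have $|\tilde A|\le P$ and $|\tilde A-A|\le P(\delta+|x|/R)$. By \eqref{eq:hardy} and \eqref{eq:choice},
\[
\Bigl\|\tilde A\nabla Tf-\sum_j\partial_jf\,\dv_\theta M_j\Bigr\|\le C\eta\|f\|_2 .
\]
Moreover
\[
\rho\,\partial_jf\,\dv_\theta M_j=\delta\dv(\rho\,\partial_jf\,M_j)-\delta\rho\bigl[\partial_jf\,\dv_xM_j+M_j\nabla\partial_jf+\partial_jf\,M_j(w-x)\bigr].
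\]
The first term on the right integrates to zero against $\nabla\varphi$. By \eqref{eq:hardy}, the brackets summed over $j$ have norm at most $P\|f\|_2$. Finally, replacing $\rho$ by $p$ in $\int\nabla f\cdot\nabla\varphi\,\rho$ costs at most $C\eta\|\nabla f\|\|\nabla\varphi\|$. This proves \eqref{eq:consistent}.

The Langevin generator $\cL=\Delta+\nabla\log p\cdot\nabla$ is self-adjoint on $L^2(p)$, and $Y_t$ has density $(e^{t\cL}f_0)\,p$. Since $\nabla^2\log p\preceq N\,\mathrm{Id}$, the integrated Bochner identity \citep{bgl} gives
\[
\E_p|\nabla^2f|^2\le\E_p(\cL f)^2+N\,\E_p|\nabla f|^2
\]
on the domain of $\cL$.

Put $\nu=\|f_0\|_{H^1(p)}$, which we may assume finite. Let $\bar f_0$ be the spectral projection of $f_0$ onto $\{-\cL\le(10/\eps)^2\}$, and put $\bar f_t=e^{t\cL}\bar f_0$. The spectral theorem and the Bochner bound give
\[
\|e^{t\cL}f_0-\bar f_t\|_{L^2(p)}\le\eps\nu/10,\qquad
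\|\bar f_t\|_2+\|\partial_t\bar f_t\|_1\le\Gamma:=C\sqrt N\eps^{-3}\nu .
\]
Let $\xi_t=h_t-T\bar f_t$. For small $c_0$ we have $\|\xi_0\|\le\eps\nu/5$. The weak equation gives
\[
\frac12\frac d{dt}\|\xi_t\|^2=-\cE(\xi_t,\xi_t)-\Bigl[\cE(T\bar f_t,\xi_t)+\int(T\partial_t\bar f_t)\,\xi_t\,\rho\Bigr].
\]
We know that $\int(\nabla\bar f_t\cdot\nabla\xi_t+\xi_t\,\partial_t\bar f_t)\,p=0$. By \eqref{eq:consistent} and \eqref{eq:close}, the bracket is therefore at most $C\eta\Gamma\|\xi_t\|_1$ in absolute value. With \eqref{eq:coercive} we obtain
\[
\frac d{dt}\|\xi_t\|^2\le C\eta\,(\|\xi_t\|^2+\Gamma^2).
\]
Since $\eta N\Gamma^2\le Cc_0\eps^2\nu^2$, Gr\"onwall's inequality gives $\|\xi_t\|\le\eps\nu/2$ for $t\le N$ when $c_0$ is small. Thus the $L^1$ distance between $h_t\rho$ and $(e^{t\cL}f_0)\,p$ is at most
\[
\|\xi_t\|+C\eta\Gamma+\eps\nu/10\le\eps\nu .
\]
This proves (b). \qed

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

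\textbf{Part (a).}
Write $p_*=e^U\gamma$. Then
\[
\partial_{y_i}U=-\beta'(y_i)\,\beta(z_i)\,\sin\sum_l\beta(y_l)\beta(z_l),
\]
and symmetrically for $z_i$. Four hidden layers compute these functions. The first applies $\beta$ and $\beta'$. The second forms the pairwise products, using $4ab=(a+b)^2-(a-b)^2$. The third applies the sine and passes the other products on. The fourth multiplies again. All preactivations after the first layer are polynomially bounded, so the activations can be clipped outside their ranges.

Hence $\nabla U\in\cN(4,N)$ and $p_*\in\cP(N)$ for some $N=m^{O(1)}$. The oscillation of $U$ is at most $2$, so the Gaussian Poincar\'e inequality gives $C_P\le e^2$. Now apply Theorem~\ref{thm:main} with $b=\nabla U$ and $u=0$.

\medskip\noindent\textbf{Part (b).}
Let $U_0=\cos(y\cdot z)$. The fields $\nabla U$ and $\nabla U_0$ agree on $[-m,m]^m$, and both are bounded by $|x|$. Their distance in $L^2(\gamma)$ is therefore $o(1)$ as $m\to\infty$. Up to a sign and a relabeling of coordinates, each component of $\nabla U_0$ is
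\[
K(y,z)=z_1\sin(y\cdot z).
\]
We regard $K$ as the kernel of an operator between two Gaussian $L^2$ spaces on $\R^d$, so that its $L^2(\gamma)$ norm is its Hilbert--Schmidt norm. All expectations below are Gaussian.

\emph{The operator norm is small.} The kernel of $K^*K$ is
\[
\tfrac12z_1z_1'\bigl(e^{-|z-z'|^2/2}-e^{-|z+z'|^2/2}\bigr).
\]
Since $\E e^{-(z_l\pm z_l')^2}=5^{-1/2}$, we get $\|K\|_{\mathrm{op}}^4\le\|K^*K\|_{\mathrm{HS}}^2\le5^{-(d-1)/2}$. That is, $\|K\|_{\mathrm{op}}^2\le5^{-(m-2)/8}$.

\emph{Most of $K$ has low degree.} We have
\[
\E K^2=\tfrac12-\tfrac12\E\bigl[z_1^2e^{-2|z|^2}\bigr]=\tfrac12-o(1),\qquad\E|\nabla K|^2\le3d+4\le2m .
\]
The quantity $\E|\nabla K|^2$ weights each squared Hermite coefficient by its degree. So the components of total degree above $20m$ have squared norm at most $1/10$. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $20m$ in $d$ variables. Then $\|\Pi K\Pi\|_{\mathrm{HS}}^2\ge2/5-o(1)$.

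\emph{Ridge functions have low rank.} A ridge function $h(\omega\cdot y+\omega'\cdot z)$ depends on $y$ only through $\omega\cdot y$. The projection $\Pi$ maps functions of $\omega\cdot y$ to polynomials in $\omega\cdot y$ of degree at most $20m$. Hence $\Pi h\Pi$ has rank at most $20m+1$, whatever $h$ and the weights are.

Each component $k$ of $f(x)+x$ is a sum of at most $n+1$ ridge functions. By the Eckart--Young theorem,
\[
\E(K-k)^2\ge\|\Pi K\Pi-\Pi k\Pi\|_{\mathrm{HS}}^2\ge\frac25-o(1)-(n+1)(20m+1)\,5^{-(m-2)/8}.
\]
Because $2^{1/4}<5^{1/8}$, the last term is $o(1)$ when $n\le2^{m/4}$. Sum over the $m$ components, replace $\nabla U_0$ by $\nabla U$, and use $p_*\ge e^{-2}\gamma$. For large $m$ this gives
\[
\E_{p_*}|f-\nabla\log p_*|^2\ge e^{-2}\bigl(\tfrac25-o(1)\bigr)m\ge m/20 .\qquad\qed
\]

\section{Related works}\label{app:related}

The closest work is \citep{chen}, from which we take the model, the question and the error criterion. Nartallo-Kaluarachchi, Lambiotte and Goriely \citep{nartallo} embed general SDEs, including nonequilibrium ones, in low-rank recurrent networks. Both papers approximate a prescribed drift by one hidden layer, so both are subject to Theorem~\ref{thm:gap}(b) when that drift is the score of \eqref{eq:hard}. Positive results for shallow score models in high dimension assume special structure in the target \citep{cole,boffi}, and Dogariu and Bruna \citep{dogariu} prove width lower bounds for shallow approximation of diffusion scores. To our knowledge, a polynomial-size shallow drift has not previously been shown to produce a general fixed-depth stationary score.

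Irreversible perturbations are a standard way to accelerate a sampler \citep{hwang,hennequin,ma}. Those constructions start from a drift that already contains the score. The skew term in \eqref{eq:ansatz} has the form used by Ma, Chen and Fox \citep{ma}, but it preserves the Gaussian, and the target appears only through its interaction with $G$. Liu \citep{liu} showed that diffusion models whose drift is not a score can simulate Turing machines. That result concerns computation along trajectories and does not give an approximation of a prescribed stationary score.

Our proof borrows several tools. Two-scale correctors and skew potentials come from periodic homogenization \citep{blp,fannjiang}. The pattern of computing, using and uncomputing a value is due to Bennett \citep{bennett}, and programs that restore registers with arbitrary initial contents go back to Ben-Or and Cleve \citep{benor}. It is known that compositions of simple flows generate complicated maps \citep{agrachev}, and that steady incompressible flows can compute \citep{cardona}. The new ingredient is Lemma~\ref{lem:cell}, which turns such a computation into a mean drift at polynomial cost while leaving the score and the effective diffusion almost undisturbed.

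The lower bound follows the depth separations of Eldan and Shamir \citep{eldan} and Daniely \citep{daniely}. In particular, the use of an oscillating function of an inner product is Daniely's. We gave a direct proof because we need a gradient field, a nearly Gaussian measure and no restriction on the weights.

\end{document}
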